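# How Many World Model Predictions Replace Real Execution? A Sharp Threshold at 2K − 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** World Model RL trains an agent on predicted rewards and corrects them with a stream of real executions. Its analysis treats the mean prediction as an unknown increasing function of the true score. We determine how far this stream can be reduced when each trajectory receives $m$ independent predictions in $[0,1]$. We assume $K\ge3$ known, equally spaced score levels, which the distortion keeps separated and the initial policy reaches. We also assume smoothness, log-likelihood gradients bounded by $M$, and gradient domination with constant $\mu$ within $\Delta$ of the optimal value. Rollouts are free, but their number cannot depend on the size of the trajectory space.

The worst-case number of executions needed for an $\varepsilon$-optimal policy has three regimes. It is $\Theta(1/(m\Delta\varepsilon))$ for $m\le2K-4$, it is $\Theta(1/(m\Delta^2))$ for $m=2K-3$, and it is zero for $m\ge2K-2$. The matching bounds hold for $\Delta=4\mu/M^2$, a fixed condition number of at least 4, a fixed separation constant of at most $1/4$, and small enough $\varepsilon$, $\Delta$ and coverage. Averaging the predictions is therefore optimal up to constants until two predictions before execution becomes unnecessary. At the threshold, $O(1/\varepsilon)$ rollouts suffice, although the distortion need not be identifiable there.

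## 1 Introduction

A world model stands in for an environment that is expensive to run. In World Model RL (WMRL), Yang et al. [1] use one to train research agents, whose solutions would otherwise each occupy a GPU sandbox. The predicted scores are biased and noisy, so WMRL also executes about a tenth of the trajectories and fits a monotone recalibration map to these *anchors*.

The analysis in [1] exploits a special feature of leaderboard rewards. The true score takes finitely many values, the mean prediction is an increasing function of that value, and every value is observed with some frequency. The stated calibration error decays as $\widetilde O(1/N)$ in the number $N$ of anchors. Accuracy $\varepsilon$ then costs $\widetilde O(1/\varepsilon)$ executions, the same order as training without a world model.

Predictions are cheap, however, and a stochastic world model can be sampled several times on one trajectory. This leads to two questions:

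> **(i)** *How many executions does the best learner need with $m$ predictions per trajectory?*
>
> **(ii)** *At which $m$, if any, does it need none?*

For question (i), averaging reduces the noise variance by a factor $m$, and a standard control variate turns this into a factor $m$ fewer executions. We show that for $K$ score levels no learner does better in the worst case, all the way up to $m=2K-4$. This holds even if the learner inspects a very large number of rollouts and executes only the most informative ones.

For question (ii), the need for execution disappears in two steps. At $m=2K-3$ the predictions leave only one sign undetermined, and the cost stops growing with the accuracy. At $m=2K-2$ they determine the policy gradient. This is one prediction fewer than the classical requirement for identifying a mixture of $K$ components.

Our contributions, under the assumptions of Section 4.1, are as follows:

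- We prove matching bounds of order $1/(m\varepsilon)$ for all $m\le2K-4$. The case $m=1$ shows that the $1/N$ rate in [1] cannot be improved in the worst case (Section 4.2).
- We show that at $m=2K-3$ the number of executions is positive but independent of $\varepsilon$, and we find its order (Section 4.3).
- We give a learner for $m\ge2K-2$ that uses no execution and $O(1/\varepsilon)$ rollouts (Section 4.4).

## 2 Related Work

**Correcting learned rewards.** Combining many predictions with a few labeled residuals is the idea of augmented estimators [2] and prediction-powered inference [3]. It has been used with calibrated judges [4] and in multi-fidelity policy gradients [5]. Our upper bound for small $m$ is an application of this idea. With unrestricted bias, proxy scores alone cannot identify the best arm [6]. With binary rewards, an informative noisy verifier affects the speed of learning and preserves its direction [7], which is why we take $K\ge3$. Timor et al. [8] study how much to pay for less noisy rewards, for example by averaging annotators. We study noise combined with an unknown nonlinear distortion.

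**Repeated measurements of a latent variable.** Inferring hidden labels from repeated judgments goes back at least to Dawid and Skene [9]. Identifying a general mixture of $K$ components takes $2K-1$ measurements per unit [10, 11, 12]. Fitting moments, and matching them to prove lower bounds, are standard tools for such mixtures [13]. It is also known that variation in the mixing weights helps identification [14, 15], and Lemma 10 adapts the dimension count of [14]. These results concern recovery of the mixture. Our main new steps are a Lipschitz bound for the policy gradient that remains valid where recovery fails (Lemma 9), and a bound of optimal order on the information in one adaptively chosen execution (Lemmas 11 and 12).

## 3 Method

We first describe the model (Section 3.1). We then give one gradient estimator that uses executions (Section 3.2) and one that does not (Section 3.3).

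### 3.1 Preliminaries

A known policy $\pi_\theta$, with $\theta\in\mathbb R^d$, generates trajectories $\tau$ from a countable set. The unknown score $r(\tau)$ is one of the levels $\ell_k=(k-1)/(K-1)$, for $k=1,\dots,K$. The objective is $J(\theta)=\mathbb E_\theta[r]$, with supremum $J^\star$. With $s=\nabla_\theta\log\pi_\theta(\tau)$, we have $\nabla J=\mathbb E_\theta[rs]$ and $\mathbb E_\theta[s]=0$.

The learner has two operations.

- A *rollout* at a chosen $\theta$ returns $\tau\sim\pi_\theta$ and fresh predictions $\hat r_1,\dots,\hat r_m\in[0,1]$. Given $\tau$, these are independent and identically distributed with mean $\phi(r(\tau))$. The distortion $\phi$ is unknown, and the law of the predictions may otherwise depend on $\tau$.
- An *execution* reveals $r(\tau)$ for any trajectory rolled out so far.

The analysis of WMRL is the case $m=1$.

### 3.2 Anchored Averaging

Let $\bar r$ be the average of the $m$ predictions. We fit a nondecreasing map $\hat f:[0,1]\to[0,1]$ by least squares of $r$ on $\bar r$ over a pilot sample. On fresh data we then form

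$$
\hat g=\operatorname*{avg}_{\text{unexecuted}}\big[\hat f(\bar r)\,s\big]+\operatorname*{avg}_{\text{executed}}\big[(r-\hat f(\bar r))\,s\big].\tag{1}
$$

The second term makes the estimate unbiased for every $\hat f$.

### 3.3 Moment Debiasing

Averaging discards the information in products of predictions. Let $U_i=\hat r_1\cdots\hat r_i$, with $U_0=1$, and let $M$ bound $\|s\|$. Put

$$
x_k=\phi(\ell_k),\qquad p_k=\Pr_\theta(r=\ell_k),\qquad v_k=\mathbb E_\theta[s\mid r=\ell_k]/M.
$$

Conditional independence gives, for $0\le i\le m$,

$$
\mathbb E_\theta[U_i]=\sum_kp_kx_k^i,\qquad \mathbb E_\theta[U_is]/M=\sum_kp_kv_kx_k^i.\tag{2}
$$

Both left sides can be estimated from rollouts alone. We choose a triple $(x',p',v')$ with increasing $x'$ that best fits these estimates, and return

$$
\hat g=M\sum_k\ell_k\,p'_kv'_k.\tag{3}
$$

Monotonicity supplies the labels, since the $k$-th smallest node must belong to the $k$-th level.

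### 3.4 Discussion

A parameter count suggests where the thresholds lie. The law of $\phi(r)$ has $2K-1$ parameters, and the predictions are guaranteed to reveal only $m$ moments. To mislead a learner, a hidden change of this law must alter a *comparison* between policies.

Holding one node fixed provides a reference policy, and leaves room for a hidden change when $m\le2K-3$. Holding two nodes fixed also provides a known source of curvature. A small hidden change then moves the optimum slightly, and this is what costs $1/\varepsilon$ executions. It requires $m\le2K-4$. The next section makes these counts rigorous.

## 4 Theoretical Analysis

We state the assumptions and then treat the three ranges of $m$ in increasing order. All proofs are in Appendix B.

### 4.1 Setup

Write $\operatorname{gap}(\theta)=J^\star-J(\theta)$, and let $\kappa=L/\mu\ge1$.

**Assumption 1 (Regularity).** $J$ is $L$-smooth, $\|s\|\le M$, and $\operatorname{gap}(\theta_0)\le\Delta$. Moreover, $\|\nabla J(\theta)\|^2\ge2\mu\operatorname{gap}(\theta)$ whenever $\operatorname{gap}(\theta)\le\Delta$.

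In [1], gradient domination is stated without the restriction to $\operatorname{gap}(\theta)\le\Delta$. Some restriction is needed. A bounded smooth $J$ satisfies $\|\nabla J\|^2\le2L(J-\inf J)$, so domination on all of $\mathbb R^d$ would force $J^\star=\inf J$.

**Assumption 2 (Score scale).** There are $K\ge3$ levels, and $\phi(\ell_{k+1})-\phi(\ell_k)\ge\lambda/(K-1)$ with $\lambda>0$. Each level has probability at least $q>0$ under $\pi_{\theta_0}$. Each prediction has conditional variance at most $\sigma^2$, where $0<\sigma\le1/2$.

Separation and coverage are the conditions behind the recalibration lemma of [1]. The value $\sigma=1/2$ places no restriction on the noise.

The learner knows all these constants. For $\varepsilon\le\Delta/2$, let $N_m(\varepsilon)$ be the least $N$ with the following property. For some finite $T$, a learner with at most $T$ rollouts and $N$ executions returns $\theta$ with $\operatorname{gap}(\theta)\le\varepsilon$, with probability at least $3/4$, on every instance satisfying both assumptions.

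The learner may be randomized and fully adaptive. The budget $T$ is arbitrary but cannot depend on the instance, so the learner cannot count on generating the same trajectory twice.

The upper bounds need nothing further. The lower bounds are proved in the range

$$
\lambda\le\tfrac14,\qquad\kappa\ge4,\qquad\Delta=\frac{4\mu}{M^2}\le\frac1{16},\qquad q\le\frac{2^{-m}}{16K}.\tag{H}
$$

Below, $c>0$ denotes a universal constant.

### 4.2 Below the Threshold

> **Theorem 3 (Averaging is optimal).** Under Assumptions 1 and 2, for every $m\ge1$,
> $$N_m(\varepsilon)\le\frac{192\,\kappa^2}{\lambda^2}\cdot\frac{\sigma^2M^2}{m\mu\varepsilon}+O\Big(\log\frac1\varepsilon\Big),$$
> where the last term has a constant depending on the fixed parameters. If (H) holds and $m\le2\lfloor2\sigma(K-1)\rfloor-2$, then for all sufficiently small $\varepsilon$,
> $$N_m(\varepsilon)\ge c\,\frac{\sigma^2M^2}{m\mu\varepsilon}.$$

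For $\sigma=1/2$ the range of the lower bound is exactly $m\le2K-4$. For $m=1$ it applies once $\sigma$ is at least the spacing between levels, and it allows coverage of order $1/K$.

Training on executions alone needs $O(M^2/(\mu\varepsilon))$ of them for fixed $\kappa$ (Proposition 7). With one prediction per trajectory, no calibration, fusion rule or anchor selection can therefore lower the worst-case count by more than a factor $O(1/\sigma^2)$.

### 4.3 One Prediction Short

> **Theorem 4 (A bounded number of executions).** Let $m=2K-3$. Under Assumptions 1 and 2, for every $\varepsilon\le\Delta/2$,
> $$N_m(\varepsilon)\le C_\lambda\Big(m^2+\frac1{m\Delta^2}\Big),$$
> where $C_\lambda$ depends only on $\lambda$. For fixed parameters, the learner uses a number of rollouts polynomial in $1/\varepsilon$. If (H) holds, $\sigma=1/2$, and $\Delta$ is below a constant depending only on $K$, then for every $\varepsilon\le\Delta/2$,
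> $$N_m(\varepsilon)\ge\frac c{m\Delta^2}.$$

At this value of $m$, any two explanations of the predictions assign values to the policies that lie on a common line. The slope of that line can be negative. The learner spends all its executions on two policies with very different values, in order to find the sign of the slope.

### 4.4 At the Threshold

> **Theorem 5 (No execution is needed).** Let $m\ge2K-2$. Under Assumptions 1 and 2, $N_m(\varepsilon)=0$. Gradient ascent with estimator (3) achieves this with $O(1/\varepsilon)$ rollouts. The constant depends on the parameters of the assumptions and is independent of $d$.

At $m=2K-2$, the nodes $x_k$ can become arbitrarily hard to estimate as the vectors $v_k$ shrink. The effect of a node error on the gradient shrinks at the same rate, and Lemma 9 shows that the two effects cancel. Combining the three theorems gives the full picture.

**Corollary 6.** Let $\sigma=1/2$, $\lambda\le1/4$, $\kappa\ge4$ and $q\le4^{-K}/(2K)$. Let $\Delta=4\mu/M^2$ be small enough in terms of $K$. For all sufficiently small $\varepsilon$, with constants depending only on $\kappa$ and $\lambda$,

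$$
N_m(\varepsilon)=\begin{cases}\Theta\big(1/(m\Delta\varepsilon)\big),&1\le m\le2K-4,\\[2pt] \Theta\big(1/(m\Delta^2)\big),&m=2K-3,\\[2pt] 0,&m\ge2K-2.\end{cases}
$$

## 5 An Example with Three Levels

Let the scores be $0$, $1/2$ and $1$, and let each prediction be a pass or fail verdict. A safe strategy always scores $1/2$. A risky strategy behaves as follows in two possible worlds.

| World | Pass probability at scores $0,\frac12,1$ | Score law of the risky strategy | Its value |
|---|---|---|---|
| I | $(1,4,7)/8$ | $(2,23,5)/30$ | $0.55$ |
| II | $(3,4,6)/8$ | $(15,3,12)/30$ | $0.45$ |

Under the risky strategy, the first three moments of $8\phi(r)-4$ are $9/30$, $63/30$ and $81/30$ in both worlds. Three verdicts per trajectory therefore have the same law in both worlds, for either strategy, although the better strategy differs. The fourth moments are $567/30$ and $207/30$, so $2K-2=4$ verdicts tell the worlds apart.

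## 6 Conclusion

We determined the worst-case number of real executions in the finite score model of WMRL, in the parameter range of Corollary 6. Repeated predictions first reduce this number in proportion to $m$, then make it independent of the accuracy, and then remove it.

The results rely on independent predictions whose mean depends only on the true score. The rollout constants can be very large for large $K$ or small $q$, and we make no claim about computation or empirical performance. For $\sigma<1/2$, the range $2\lfloor2\sigma(K-1)\rfloor-2<m<2K-2$ has only upper bounds here. The optimal rate for large $m$ under nearly uniform coverage is also left open.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $K$, $m$ | number of score levels, predictions per trajectory |
| $\lambda$, $q$, $\sigma$ | separation, coverage, noise level |
| $L$, $\mu$, $M$, $\Delta$ | constants of Assumption 1 |
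| $x_k$, $p_k$, $v_k$ | mean prediction, probability and mean of $s/M$ at level $k$ |
| $\mathcal X$ | increasing vectors in $[0,1]^K$ with gaps at least $\lambda/(K-1)$ |
| $f_y$ | for $y\in\mathcal X$, the polynomial of degree at most $K-1$ with $f_y(y_k)=\ell_k$ |

## B Proofs

Appendix B.1 treats ascent with inexact gradients. Appendices B.2 to B.4 prove the three theorems, using lemmas that are stated and proved in Appendix B.5.

### B.1 Warm-up: ascent with inexact gradients

The following argument is standard (compare [16]). Put $\rho=1-1/(2\kappa)$ and $R=12\kappa\sqrt{\Delta/L}$, and let $\theta_{t+1}=\theta_t+\hat g_t/L$.

**Proposition 7.** Let Assumption 1 hold.

(a) If $\|\hat g_t-\nabla J(\theta_t)\|^2\le\mu\Delta\rho^t$ for all $t<t_*$, then $\operatorname{gap}(\theta_t)\le\Delta\rho^t$ and $\|\theta_t-\theta_0\|\le R$ for all $t\le t_*$.

(b) Suppose that, within distance $R$ of $\theta_0$, a batch of size $b$ estimates $\nabla J$ with mean squared error at most $V/b$. Then $t_*=O(\kappa\log(\Delta/\varepsilon))$ batches of total size at most $t_*+64\kappa^2V/(\mu\varepsilon)$ give gap at most $\varepsilon$ with probability at least $3/4$.

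*Proof.* Smoothness gives, for either sign,

$$
\pm\big(J(\theta\pm\hat g/L)-J(\theta)\big)\ge\frac{\|\nabla J(\theta)\|^2-\|\hat g-\nabla J(\theta)\|^2}{2L}.\tag{4}
$$

For (a), induction yields
$$\operatorname{gap}(\theta_{t+1})\le(1-1/\kappa)\Delta\rho^t+\Delta\rho^t/(2\kappa)=\Delta\rho^{t+1}.$$
Since $\|\nabla J\|^2\le2L\operatorname{gap}$, step $t$ has length at most $3\sqrt{\Delta/L}\,\rho^{t/2}$. These lengths sum to at most $R$, because $1-\sqrt\rho\ge1/(4\kappa)$.

For (b), let $t_*$ be the least integer with $\Delta\rho^{t_*}\le\varepsilon$. At step $t=t_*-1-j$, use the batch size
$$\Big\lceil\frac{4V\rho^{j/2}}{(1-\sqrt\rho)\mu\varepsilon}\Big\rceil.$$
We have $\Delta\rho^t\ge\varepsilon\rho^{-j}$. By Markov's inequality, the condition in (a) fails for the first time at this step with probability at most $(1-\sqrt\rho)\rho^{j/2}/4$. Summing the probabilities and the batch sizes over $j$ proves the claim. ∎

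### B.2 Proof of Theorem 3

*Part 1, the upper bound.* By Lemma 8, Proposition 7(b) applies with $V=3\sigma^2M^2/(\lambda^2m)$, where the batch size counts executions. Each of the $t_*$ steps also needs a pilot sample, whose size does not depend on $\varepsilon$. This gives the stated bound.

*Part 2, the lower bound.* Take family (A) of Lemma 12, whose score law $P_z$ has mean $r_0+z$. Put $A_0=7\Delta/8$ and $\theta_0=0$. In the setting of Lemma 13, use four arms:

| Score law | Probability of the arm |
|---|---|
| $P_z$ | $\frac14+\frac1{16}\sin M\theta$ |
| always $1$ | $\frac14+A_0\cos M\theta-\frac{r_0}{16}\sin M\theta$ |
| always $0$ | $\frac14-A_0\cos M\theta-\frac{1-r_0}{16}\sin M\theta$ |
| uniform on the pinned levels | $\frac14$ |

Each probability is at least $1/8$ and has derivative at most $M/8$ in absolute value, so $\|s\|\le M$. At $\theta_0$ and $z=0$, each level has mass at least $\min\{2^{-m}/32,\,1/(4K)\}>q$. The objective is

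$$
J(\theta)=\text{const}+A_0\cos M\theta+\frac z{16}\sin M\theta .
$$

A sinusoid of amplitude $A$ and frequency $M$ is $AM^2$-smooth and satisfies
$$|\nabla J|^2=M^2\operatorname{gap}\cdot(2A-\operatorname{gap}).$$
Under (H), it therefore satisfies the remaining conditions of Assumption 1 whenever

$$
3\Delta/4\le A\le\Delta\quad\text{and}\quad\operatorname{gap}(\theta_0)\le A.\tag{5}
$$

Here $A=(A_0^2+z^2/256)^{1/2}$, so (5) holds for small $z$. If $z\sin M\theta\le0$, then
$$\operatorname{gap}(\theta)\ge A-A_0\ge\frac{z^2}{512\Delta}.$$

Take $z=\pm\zeta$ with $\zeta^2=1024\Delta\varepsilon$, so that the last bound equals $2\varepsilon$. For small $\varepsilon$, both assumptions and the inequality $\operatorname{gap}>\varepsilon$ persist when the arm laws are perturbed slightly. By the law of large numbers, Lemma 13 applies. It gives a lower bound of order $\sigma^2/(m\Delta\varepsilon)$, and substituting $\Delta=4\mu/M^2$ completes the proof. ∎

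### B.3 Proof of Theorem 4

The first three steps prove the upper bound, and only the third uses executions.

*Step 1, a list of candidates.* For $y\in\mathcal X$, define $J_y(\theta)=\mathbb E_\theta[f_y(\phi(r))]$. Since $m\ge K-1$, replacing each power in $f_y$ by the corresponding $U_i$ gives a bounded unbiased estimate of $\nabla J_y$ from one rollout. Also $J_x=J$, and $\|\nabla J_y-\nabla J\|=O(M\|y-x\|)$ because the coefficients of $f_y$ are Lipschitz on $\mathcal X$.

Take a net of $\mathcal X$ whose mesh is a small multiple of $\sqrt{\mu\varepsilon}/M$. For each net point $y$, run ascent on $J_y$ from $\theta_0$ until $\Delta\rho^t\le\varepsilon/2$. Let $\Theta_1$ be the set of endpoints. From every point of $\Theta_1$, and for every $y$, also run *descent* on $J_y$ with step size $1/L$ for $\lceil4\kappa\log(\Delta/\varepsilon)\rceil$ steps. Let $\Theta$ consist of $\theta_0$, the points of $\Theta_1$, and all descent iterates.

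The number of estimates is polynomial in $1/\varepsilon$. With polynomial batch sizes, Chebyshev's inequality and a union bound give the following event with probability $0.95$: for the net point closest to $x$, every estimate is within $\sqrt{\mu\varepsilon/2}$ of $\nabla J$.

On this event, Proposition 7(a) shows that $\Theta_1$ contains a point with gap at most $\varepsilon/2$. We will return a point of $\Theta_1$, so we may assume that one of its points has gap above $\varepsilon$. By (4), accurate descent from that point multiplies the gap by at least $1+1/(2\kappa)$ per step until the gap exceeds $\Delta$. Hence

$$
D:=\max_\Theta J-\min_\Theta J\ge\Delta/2 .
$$

*Step 2, a fitted model.* With fresh rollouts, estimate $\mathbb E_\theta[U_i]$ to within $\delta$ for all $\theta\in\Theta$ and $i\le m$, with probability $0.95$. A *model* consists of $x'\in\mathcal X$ and probability vectors $(p'_\theta)_{\theta\in\Theta}$. It assigns the values $J'(\theta)=\sum_k\ell_kp'_{\theta,k}$.

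Among the models that match all estimates to within $\delta$, choose one with the largest range $D'=J'(\theta^+)-J'(\theta^-)$, where $\theta^+$ and $\theta^-$ maximize and minimize $J'$ on $\Theta$. The true model is eligible, so $D'\ge D$.

Put $F=J(\theta^+)-J(\theta^-)$. By Lemma 10, a polynomially small $\delta$ ensures that for all $\theta,\vartheta\in\Theta$,

$$
\big|F\cdot(J'(\theta)-J'(\vartheta))-D'\cdot(J(\theta)-J(\vartheta))\big|\le\varepsilon\Delta/4\le\varepsilon D'/2.\tag{6}
$$

Taking $\theta$ and $\vartheta$ to be the extremes of $J$ gives $|F|\ge D-\varepsilon/2\ge\Delta/4$.

*Step 3, the sign.* Apply Lemma 8 with weight $s\equiv1$ and $\sigma=1/2$ at $\theta^+$ and at $\theta^-$. By Chebyshev's inequality, $C_\lambda(m^2+1/(m\Delta^2))$ executions find the sign of $F$ with probability $0.9$.

Return the point $\theta\in\Theta_1$ that maximizes $\operatorname{sign}(F)\,J'$. For every $\vartheta\in\Theta_1$ the first product in (6) is nonnegative, so $J(\theta)\ge J(\vartheta)-\varepsilon/2$. Thus $\operatorname{gap}(\theta)\le\varepsilon$. The total failure probability is at most $0.2$.

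*Step 4, the lower bound.* Take family (B) of Lemma 12, two arms, and $\theta_0=0$. The arm with law $P_z$ has probability $\frac12+\frac14\sin M\theta$. The other arm always has the pinned score $r_0$. Then $\|s\|\le M$, coverage holds strictly for small $z$, and
$$J(\theta)=\text{const}+\frac z4\sin M\theta.$$

Take $z=\pm7\Delta/2$, which is allowed when $\Delta$ is small in terms of $K$. The amplitude is $7\Delta/8$, so (5) holds. If $z\sin M\theta\le0$, the gap is at least $7\Delta/8>\varepsilon$. Both conclusions persist under small changes of the arm laws. Lemma 13 now gives $N_m(\varepsilon)\ge c/(m\Delta^2)$. ∎

### B.4 Proof of Theorem 5

Since $\|s\|\le M$, every level has probability at least $q'=qe^{-MR}$ within distance $R$ of $\theta_0$. Call a triple $(x,p,v)$ *feasible* if:

- $x\in\mathcal X$;
- $p$ is a probability vector with entries at least $q'$;
- $\|v_k\|\le1$ for all $k$, and $\sum_kp_kv_k=0$.

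The feasible set is compact. It contains the true triple because $\mathbb E_\theta[s]=0$.

From $b$ rollouts, estimate the moments (2) for $0\le i\le2K-2$. The largest error $\delta$, measured in Euclidean norm for the vector moments, satisfies $\mathbb E\delta^2\le4K/b$. Let $(x',p',v')$ be a feasible triple that minimizes the largest discrepancy from the estimates. Its moments are within $2\delta$ of the true ones.

Since $\nabla J=M\sum_k\ell_kp_kv_k$, Lemma 9 shows that estimator (3) has mean squared error $O(M^2/b)$. Proposition 7(b) completes the proof. ∎

### B.5 Auxiliary lemmas

The first lemma bounds the error of anchored averaging.

**Lemma 8 (Anchored averaging).** Let $\nu=\sigma^2/(\lambda^2m)$, and let $s$ be any known weight with $\|s\|\le M$. Use a pilot of $b_0=\lceil64/\nu^2\rceil$ executions, then $b$ executed and $\lceil b/\nu\rceil$ unexecuted rollouts. Then (1) estimates $\mathbb E_\theta[rs]$ with mean squared error at most $3M^2\nu/b$.

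*Proof.* The piecewise linear inverse of $\phi$, extended by constants, is nondecreasing and $1/\lambda$-Lipschitz. Its risk $\mathbb E(f(\bar r)-r)^2$ is therefore at most $\nu$. For any nondecreasing $f$ with values in $[0,1]$,

$$
(f(\bar r)-r)^2=r^2+\int_0^12(t-r)\,\mathbf 1\{f(\bar r)>t\}\,dt,
$$

and each set $\{f>t\}$ is a half-line. For fixed $t$, symmetrize and sort the pilot by $\bar r$. Doob's inequality then bounds the expected uniform deviation of the integrand by $8/\sqrt{b_0}\le\nu$. Hence $\hat f$ has expected risk at most $2\nu$.

Given $\hat f$, estimator (1) is unbiased and its two terms are independent. Their expected variances are at most $M^2\nu/b$ and $2M^2\nu/b$. ∎

The second lemma is the reason that $2K-2$ predictions suffice.

**Lemma 9 (Stability of the gradient).** Suppose that two feasible triples have moments (2) within $\delta$ of each other for $0\le i\le2K-2$. Then $\|p_jv_j-p'_jv'_j\|=O(\delta)$ for every $j$, with a constant depending only on $K$, $\lambda$ and $q'$.

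*Proof.* For every polynomial $G$ of degree at most $2K-2$ with coefficients $O(1)$,

$$
\sum_jp_jG(x_j)=\sum_kp'_kG(x'_k)+O(\delta),\qquad\sum_jp_jv_jG(x_j)=\sum_kp'_kv'_kG(x'_k)+O(\delta).\tag{7}
$$

Let $\Lambda_j$ be the Lagrange basis polynomials of the nodes $x$. Put $W(y)=\prod_k(y-x'_k)$ and $\eta=\max_j|W(x_j)|$.

*Step 1, the node error is $O(\eta)$.* Let $d_0=\lambda/(K-1)$. All nodes of $x'$ except the nearest are at distance at least $d_0/2$ from $x_j$. The nearest is therefore within $(2/d_0)^{K-1}\eta$. If this bound is below $d_0/2$, the nearest-node map is strictly increasing, so it sends $x_j$ to $x'_j$. Otherwise $\eta$ is bounded below by a constant. In both cases $|x_j-x'_j|=O(\eta)$.

Hence $\Lambda_j(x'_k)=\mathbf 1\{j=k\}+O(\eta)$, and (7) with $G=\Lambda_j$ gives

$$
\|p_jv_j-p'_jv'_j\|=O\big(\delta+\eta\max_k\|v'_k\|\big).
$$

It remains to prove that $\eta\|v'_k\|=O(\delta)$.

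*Step 2, one node cannot move alone.* For $i\ne j$, take $G(y)=W(y)\prod_{l\ne i,j}(y-x_l)$, of degree $2K-2$. Only the terms at $x_i$ and $x_j$ survive in the first relation of (7). By separation and coverage, $|W(x_i)|=O(|W(x_j)|+\delta)$. Thus $\eta=O(|W(x_j)|+\delta)$ for every $j$.

*Step 3, moving nodes force a small gradient.* Take $G=\Lambda_jW_k$, where $W_k(y)=\prod_{l\ne k}(y-x'_l)$. This also has degree $2K-2$, and only one term survives in each sum of (7). Subtracting $v'_k$ times the first relation from the second gives

$$
p_jW_k(x_j)\,(v_j-v'_k)=O(\delta).
$$

We have $|W_k(x_j)|\ge|W(x_j)|$ and $\|v_j-v'_k\|\le2$. Step 2 therefore yields $\eta\|v_j-v'_k\|=O(\delta)$ for all $j$ and $k$. Averaging over $j$ with weights $p_j$, and using $\sum_jp_jv_j=0$, gives $\eta\|v'_k\|=O(\delta)$. ∎

The third lemma describes what survives with one moment fewer.

**Lemma 10 (Collinear values).** Consider two models on a set $\Theta\ni\theta_0$, as in Appendix B.3, with values $J$ and $J'$. Suppose that the first has $p_{\theta_0,k}\ge q$ for all $k$, and that their moments up to order $2K-3$ agree to within $\delta$. There are $C,\alpha>0$, depending only on $K,\lambda,q$, such that for all $\theta^+,\theta^-,\theta,\vartheta\in\Theta$,

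$$
\big|(J(\theta^+)-J(\theta^-))(J'(\theta)-J'(\vartheta))-(J'(\theta^+)-J'(\theta^-))(J(\theta)-J(\vartheta))\big|\le C\delta^\alpha .
$$

*Proof.* First let $\delta=0$. Through $f_x$ and $f_{x'}$, both values are linear functions of the common moment vector. If $x=x'$, they coincide.

Otherwise, suppose that $x$ and $x'$ share $e<K$ nodes. Every moment vector lies in the span of the vectors $(1,x_k,\dots,x_k^{2K-3})$, and also in the corresponding span for $x'$. By the Vandermonde determinant, each span has dimension $K$ and their sum has dimension $\min\{2K-e,\,2K-2\}$. Their intersection thus has dimension $\max\{e,2\}$.

If $e\ge2$, the intersection is spanned by the shared nodes, which contradicts the full support of $p_{\theta_0}$. So the intersection is a plane. All moment vectors have first coordinate one, so they lie on a line. The points $(J(\theta),J'(\theta))$ are then collinear, and the left side vanishes.

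For $\delta>0$ we use the Łojasiewicz inequality [17, Corollary 2.6.7]. It states that if $\Phi$ and $\Psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\Phi$ vanishes wherever $\Psi$ does, then $|\Phi|\le C|\Psi|^\alpha$ for some $C,\alpha>0$. Apply it to pairs of models on the five policies $\theta_0,\theta^+,\theta^-,\theta,\vartheta$, with $\Phi$ the left side and $\Psi$ the largest moment discrepancy. ∎

The lower bounds rest on the law $h(i)=\binom ni^2/\binom{2n}n$ on $\{0,\dots,n\}$. Put $\psi(i)=2(H_{n-i}-H_i)$, where $H_i$ is the $i$-th harmonic number. The next lemma provides a direction that the predictions cannot detect, and bounds what an execution reveals about it.

**Lemma 11 (Squared binomial weights).** Let $n\ge2$.

(a) Every polynomial $G$ of degree at most $2n$ satisfies $\sum_ih(i)\,[G'(i)+\psi(i)G(i)]=0$.

(b) Let $g$ be a polynomial of degree at most $2n$ that is positive on $[0,n]$. Suppose that $|(\log g)'|\le4$ and $0\le-(\log g)''\le8/n$ there. Put $Q(i)\propto h(i)g(i)$ and $u=\psi+g'/g$. Then $\mathbb E_Q[u^2]\le C/n$ for a universal $C$.

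*Proof.* (a) The function $G(y)/\prod_{k=0}^n(y-k)^2$ is $O(|y|^{-2})$ at infinity, so its residues sum to zero. Its residue at $i$ is $[G'(i)+\psi(i)G(i)]/(i!\,(n-i)!)^2$.

(b) The function $\log g(y)-2\log\Gamma(y+1)-2\log\Gamma(n-y+1)$ is concave on $[0,n]$. At $y=i$ it equals $\log Q(i)$ up to a constant, and its derivative is $u(i)$. With $Q(-1)=0$, this gives $Q(i-1)\le Q(i)e^{-u(i)}$. For $i<n$ we also have

$$
0\le d_i:=u(i)-u(i+1)\le\frac2{i+1}+\frac2{n-i}+\frac8n\le8 .
$$

By (a), $\mathbb E_Q[u]=0$, so $u(n)\le0$. Let $u_+=\max\{u,0\}$. We use $1-e^{-t}\ge t/(1+t)$ for $t\ge0$ and sum by parts:

$$
\mathbb E_Q[u_+^2]\le\sum_i\big(Q(i)-Q(i-1)\big)\,u_+(i)\big(1+u_+(i)\big)\le\sum_{i<n}Q(i)\big(1+2u_+(i)\big)d_i .
$$

Since $2u_+d_i\le u_+^2/2+16d_i$, it follows that $\mathbb E_Q[u_+^2]\le34\sum_{i<n}Q(i)d_i$.

Next, $Q(i+1)\ge e^{-4}Q(i)\big(\frac{n-i}{i+1}\big)^2$. Summing over $i$ and applying Cauchy–Schwarz gives
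$$\mathbb E_Q\Big[\frac{n+1}{i+1}\Big]\le1+e^2.$$
The hypotheses are invariant under $i\mapsto n-i$, so the same bound holds for $\mathbb E_Q\big[\frac{n+1}{n-i+1}\big]$. Therefore $\sum_{i<n}Q(i)d_i=O(1/n)$. The same reflection handles the negative part of $u$. ∎

We now turn this direction into an exact family of worlds. A *hard family* assigns to each $z$ near zero a prediction law for every level and a score law $P_z$. The laws $P_z$ are continuous in $z$, have a fixed support, and have mean $r_0+z$. We require:

1. The separation and variance conditions of Assumption 2 hold.
2. For a score drawn from $P_z$, the joint law of the $m$ predictions does not depend on $z$.
3. Given *any* outcome of the predictions, the conditional laws of the score under $z$ and $-z$ have KL divergence at most $Cmz^2/\sigma^2$, with $C$ universal.

A level is *pinned* if its prediction law does not depend on $z$.

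**Lemma 12 (Hard families).** Let $\lambda\le1/4$. In each case below there is a hard family in which every atom of $P_0$ has mass at least $2^{-m}/8$. The range of $z$ depends only on $K$, $m$ and $\sigma$.

(A) If $m\le2\lfloor2\sigma(K-1)\rfloor-2$, the scores $0$ and $1$ and all levels outside the support of $P_0$ can be pinned.

(B) If $\sigma=1/2$ and $m=2K-3$, then $P_0$ can have full support, with $r_0$ a pinned level.

*Proof.* We treat case (B) with $K=3$ at the end. Otherwise choose:

- in (A), $n=\lceil m/2\rceil+1$, $w(y)=y(n-y)/n^2$ and $\omega=1$;
- in (B), $n=K-1$, $j=\lfloor n/3\rfloor$, $w(y)=(y-j)/n$ and $\omega=2j/n\in[2/5,2/3]$.

In both cases $2\le n\le\min\{2m,\,2\sigma(K-1)\}$ and $m+\deg w\le2n$. On $[0,n]$ we have $|w|\le1$ and $|w'|\le1/n$.

*Step 1, the base world.* Let $a=\lfloor2\sigma(K-1)/n\rfloor/(K-1)$, so that $\sigma\le an\le2\sigma$. We index the levels $0,a,\dots,na$ by $i=0,\dots,n$, and give level $ai$ a position $y_i$ near $i$. Its prediction equals $2\sigma$ with probability $\beta(y_i)$ and equals $0$ otherwise, where
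$$\beta(y)=\frac14+\frac{ay}{4\sigma}.$$
Every other level $r$ has the constant prediction $(\sigma+r)/2$.

At $y_i=i$ the distortion is $\phi(r)=(\sigma+r)/2$ on all levels. Property 1 therefore holds for all nearby positions.

Let $P_0=\omega h+(1-\omega)\delta_0$, where $\delta_0$ is the point mass at $i=0$. Its atoms are at least $\omega4^{-n}\ge2^{-m}/8$. In case (B) its mean index is $\omega n/2=j$, so $r_0=aj$ is a level.

*Step 2, a direction that preserves moments.* Define velocities by

$$
\dot P(i)=\omega h(i)\,[w'(i)+\psi(i)w(i)],\qquad P_0(i)\,\dot y_i=\omega h(i)\,w(i).
$$

For a polynomial $g$ of degree at most $m$, the derivative of $P(i)g(y_i)$ in this direction is

$$
\omega h(i)\,[(wg)'(i)+\psi(i)(wg)(i)].\tag{8}
$$

By Lemma 11(a), these terms sum to zero. The positions at the zeros of $w$ have zero velocity, and we hold them fixed. This pins the required levels.

*Step 3, an exact curve.* Consider the map from the weights and the free positions to the moments $\sum_iP(i)y_i^k$, for $0\le k\le m$. A linear dependence among the rows of its Jacobian is a polynomial of degree at most $m$ that vanishes at every node, and doubly at every free node. Such a polynomial has $2n+2-\deg w>m$ zeros, so it is zero.

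The map is therefore a submersion, and its level set through the base world is a smooth manifold. By Step 2 our direction is tangent to this manifold. Choose a smooth curve in it with this initial velocity. Near the base world, the weights stay positive and sum to one.

An outcome of the predictions with $k$ nonzero entries has likelihood $g(y_i)$, where $g=\beta^k(1-\beta)^{m-k}$. This polynomial has degree $m$, so property 2 holds exactly along the curve.

*Step 4, the mean score moves.* Summing (8) with $g(y)=y$ shows that the mean score has derivative $-a\omega\,\mathbb E_h[w]$. The law $h$ is hypergeometric, with mean $n/2$ and variance $n^2/(4(2n-1))$. Hence

$$
\omega\,\mathbb E_h[w]=\tfrac14\Big(1-\tfrac1{2n-1}\Big)\ \text{ in (A)},\qquad\omega\,\mathbb E_h[w]=\tfrac12\,\omega(1-\omega)\ \text{ in (B)}.
$$

Both values are at least $1/9$. The mean score thus moves at speed at least $\sigma/(9n)$, and we can parametrize the curve by its displacement $z$.

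*Step 5, the information in one execution.* Fix an outcome with likelihood $g$. On $[0,n]$ we have $\beta\in[1/4,3/4]$ and $\beta'\le1/(2n)$. Since $m\le2n$, the polynomial $g$ satisfies the hypotheses of Lemma 11(b).

The conditional law of the index is proportional to $P(i)g(y_i)$, and its normalizer is constant along the curve. By (8) and $P_0\ge\omega h$, its Fisher information in the direction of Step 2 is

$$
\frac{\sum_i\big[\omega h\,g\,(w'+wu)\big]^2(i)\big/\big(P_0(i)g(i)\big)}{\sum_iP_0(i)g(i)}\le\mathbb E_Q[(w'+wu)^2]\le\frac2{n^2}+2\,\mathbb E_Q[u^2]=O(1/n).
$$

By Step 4, the information in the parameter $z$ is $\mathcal I=O(n/\sigma^2)=O(m/\sigma^2)$. For a smooth positive family on a finite set, the KL divergence between $z$ and $-z$ is $2\mathcal Iz^2+o(z^2)$. There are finitely many outcomes, so property 3 holds for all small $z$.

*Step 6, case (B) with $K=3$.* Here $m=3$. Use positions $(-1,0,2)$, Bernoulli predictions with mean $3/8+y/4$, and a uniform $P_0$, so that $r_0=1/2$. Every cubic $g$ satisfies

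$$
-20g(-1)+27g(0)-7g(2)-12g'(-1)+6g'(2)=0.
$$

Take $\dot P=(-20,27,-7)$ and $(P_0(i)\dot y_i)_i=(-12,0,6)$. The argument of Step 3 gives an exact curve with the middle level pinned. The mean score has derivative $13/2$. The conditional Fisher information is bounded by a numerical constant, since all probabilities are positive and no parameter is left free. ∎

The last lemma converts a hard family into instances in which the score is a fixed function of the trajectory.

**Lemma 13 (From hard families to instances).** Let a policy choose an arm with known probabilities depending on $\theta\in\mathbb R$, and then a uniform index in $\{1,\dots,S\}$. The trajectory is this pair. Draw the score of each trajectory once, independently, from the law of its arm. One arm has the law $P_z$ of a hard family, and the others have fixed laws on pinned levels.

Suppose that for both $z=\zeta$ and $z=-\zeta$ the following holds with probability tending to one as $S\to\infty$: the instance satisfies Assumptions 1 and 2, and every $\varepsilon$-optimal $\theta$ has $z\sin M\theta>0$. Then $N_m(\varepsilon)\ge c\sigma^2/(m\zeta^2)$.

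*Proof.* Fix a successful learner with $T$ rollouts and $N$ executions. Except with probability $T^2/S$, no index is drawn twice. Until such a repeat, the interaction can be coupled exactly with one in which every rollout receives a fresh score. For large $S$, the sign of $\sin M\theta$ at the learner's output therefore identifies the sign of $z$ in this fresh-score experiment with probability at least $2/3$, under each hypothesis. By Pinsker's inequality, the two transcript laws have KL divergence at least $2/9$.

We bound the same divergence by the chain rule. A rollout contributes zero, by property 2 and because the other arms use only pinned levels. The score of an unexecuted trajectory depends on the past only through its own arm and predictions. By property 3, an execution therefore contributes at most $Cm\zeta^2/\sigma^2$, however it was selected. Hence $2/9\le NCm\zeta^2/\sigma^2$. ∎
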